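# Affine-Invariant Feature Selection for Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for subspace clustering typically require large angles between the subspaces, evenly spread points, or time exponential in the number of subspaces. We show that none of these is needed once the subspaces differ in a few dimensions. Suppose that $p$ clusters of comparable weight lie on subspaces of $\mathbb R^n$, each with its own unknown log-concave distribution. Suppose also that any two of the subspaces differ in at least $r\ge\mathrm{polylog}(np)$ dimensions. We cluster such data exactly with

$$(np)^{O(1+\log p/\log r)}$$

samples and operations. The bound does not depend on the principal angles or on the condition numbers of the clusters. It is polynomial when $r\ge p^{\epsilon}$ for any fixed $\epsilon>0$, and it is always quasi-polynomial. The result extends to noisy data and to a majority of outliers. We also prove a statistical query lower bound of $n^{\Omega(\log p/\log r)}$, which matches the exponent up to a constant factor.

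## 1. Introduction

### 1.1 Intersecting Subspaces

In subspace clustering, one observes unlabeled points on or near a union of subspaces and must decide which points belong together. The difficult instances are those in which the subspaces share most of their directions, the remaining principal angles are small, and each cluster is stretched unevenly within its subspace.

Only the first of these difficulties is intrinsic to the data. An invertible linear map changes the angles and the stretching, but it preserves the labels and the dimensions of all intersections. This suggests looking for a guarantee that is invariant under such maps.

### 1.2 Feature Selection and Its Limits

Sparse subspace clustering (Elhamifar and Vidal, 2009) links each point to the few points used to represent it. Dyer, Sankaranarayanan and Baraniuk (2013) study the greedy version of this method. They say that *exact feature selection* (EFS) occurs when all links of a point stay inside its cluster. Their sufficient conditions involve the coherence between clusters and the covering radius within a cluster.

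In their experiments, EFS breaks down once two subspaces share about 70% of their dimensions, even under dense sampling. They ask for guarantees in random models and for noisy or corrupted data. Behind these questions is a more basic one: **how much can subspaces overlap before clustering becomes computationally hard?**

### 1.3 Contributions

We answer this question, in the statistical query sense, for a class of clusters that contains all log-concave distributions. Let $\alpha$ be a lower bound on the cluster weights.

- **Recovery of one cluster (Thm. 1).** In time $(n/\alpha)^{O(t)}$ we list subspaces, one of which contains the cluster and has at most $\mathrm{polylog}(n/\alpha)\,\alpha^{-O(1/t)}$ extra dimensions. All other points may be adversarial.
- **Exact clustering (Thm. 2).** If the clusters have pairwise separation $r$, we compute an affinity matrix that links two inliers if and only if they belong to the same cluster. This gives both EFS and connectivity. For noiseless data, it suffices that any two subspaces differ in $r$ dimensions.
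- **A matching lower bound (Thm. 3).** Statistical query algorithms need an exponent of order $\log p/\log r$, even for noiseless, centered, well-conditioned clusters.

The algorithm requires $r$ to be at least polylogarithmic, so it does not cover unions of hyperplanes. Thm. 3 shows that a restriction of this kind is necessary for quasi-polynomial statistical query algorithms in our model.

### 1.4 Paper Organization

**Section 2** describes the model and the algorithm. **Sections 3 and 4** state the upper and lower bounds and relate them to earlier work. **Section 5** discusses what remains open. **Section 6** contains the proofs.

### 1.5 Notation

We write $|x|$ for the Euclidean norm, and $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms. For a positive semidefinite (PSD) matrix $M$, the square root of its pseudoinverse is $M^{\dagger/2}$. The letters $C,C_1,C_2,\dots$ denote large absolute constants. Running times count real arithmetic operations, with symmetric eigendecomposition as a polynomial-cost primitive. We assume $n\ge2$ and $\alpha\le1/2$.

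## 2. Affine-Invariant Feature Selection

### 2.1 Signal Model

Points are drawn independently from $w_0\nu_0+\sum_{i=1}^p w_i\nu_i$, where $w_i\ge\alpha$ for $i\ge1$. The outlier distribution $\nu_0$ is arbitrary. Cluster $i$ has second moment $\Sigma_i=\mathbb E_{\nu_i}xx^T$ and lies on the subspace $\mathcal S_i=\mathrm{range}(\Sigma_i)$. The clusters may have different dimensions and shapes, and they need not be centered.

**Definition 1.** Let $\psi\ge1$. A distribution with finite moments and second moment $\Sigma$ is *$\psi$-regular* if

- **(R1)** $\mathrm{Var}\,f\le\psi\,\mathbb E[\nabla f^T\Sigma\nabla f]$ for every polynomial $f$;
- **(R2)** $\Pr\big(|a^Tx|\le s\sqrt{a^T\Sigma a}\,\big)\le\psi s$ whenever $s>0$ and $a^T\Sigma a>0$.

Regularity is preserved by all linear maps. The uniform distribution on a sphere in three or more dimensions is $O(1)$-regular.

Every log-concave distribution is $O(\log n)$-regular. Property (R1) follows from the theorem of Klartag (2023) that an isotropic log-concave distribution on $\mathbb R^n$ satisfies $\mathrm{Var} f\le C\log n\,\mathbb E|\nabla f|^2$. Property (R2) holds because a log-concave variable with second moment one has density $O(1)$ on $[-1/2,1/2]$. Adding independent Gaussian noise preserves log-concavity, so the model includes noisy clusters.

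### 2.2 Finding Test Directions

Fix an integer $t$ and set

$$\ell=\lceil C_1\log(n\psi/\alpha)\rceil,\qquad h=C_2\psi\ell\,\alpha^{-1/t},\qquad 1\le t\le\ell,$$

$$\sigma=h^{11},\qquad F=h^{14},\qquad R=25600\,\psi^2n/\alpha,\qquad \beta=\alpha/(8R).$$

The exponents have not been optimized.

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $4t$ in a vector variable $b$. It must satisfy $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}f^2\ge0$ and $\tilde{\mathbb E}[(|b|^2-1)f]=0$ whenever the degrees allow.

The subroutine **Directions** takes a point set $Y$, a feature map $\phi$, a threshold $\theta$ and a set of *anchor* points. Put $y_x(b)=\langle b,\phi(x)\rangle$. The subroutine first finds a pseudo-expectation that maximizes

$$\sum_{x\in Y}\min\Big\{1,\ \frac{32}{\alpha}\,\theta^{-2t}\,\tilde{\mathbb E}\,y_x^{2t}\Big\}\tag{1}$$

to within additive error one. This is a bounded semidefinite program. Then, for every anchor $x$ and every $0\le j<t$, it returns an orthonormal eigenbasis of the PSD matrix $\tilde{\mathbb E}[y_x^{2j}\,bb^T]$.

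### 2.3 The Search Procedure

Let $X$ be the data set and $N=|X|$. We call Search$(X)$ and collect a list $\mathcal L$ of matrices.

> **Algorithm 1: Search$(Y)$**
>
> 1. **Whiten and trim.** If $|Y|<\alpha N/4$, stop. Let $M=|Y|^{-1}\sum_{x\in Y}xx^T$, and let $z=M^{\dagger/2}x$, viewed as a vector in $\mathrm{range}(M)$. If some $x\in Y$ has $|z|^2>R$, delete it and repeat this step. Otherwise add $M$ to $\mathcal L$.
> 2. **Zoom.** For each power of two $\theta\in[1,R]$, run Directions with $\phi(x)=z$ and $\lceil8\ell h^{10t}/\alpha\rceil$ random anchors from $X$. For every returned vector $a$, call Search on $\{x\in Y:|a^Tz|\ge h\}$.
> 3. **Split.** Run Directions with $\phi(x)=zz^T-I$, threshold $F/2$, and all of $X$ as anchors. For each returned symmetric matrix $B$, each sign, and each $0\le i<3\ell$, put $y=\pm\langle B,\phi(x)\rangle$ and
> $$Y_-=\{x\in Y:y\le2\sigma(i+1)\},\qquad Y_+=\{x\in Y:y>2\sigma i\}.$$
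> If some choice has $|Y_-|^2+|Y_+|^2\le(1-\beta^2)|Y|^2$, take one such choice and call Search on $Y_-$ and $Y_+$.

Section 6.3 gives the simple pairwise tests that turn $\mathcal L$ into an affinity matrix.

## 3. Exact Clustering of Unions of Subspaces

### 3.1 Separation between Clusters

**Definition 2.** The *separation* of two PSD matrices is

$$\mathrm{sep}(\Sigma,\Sigma')=\big\|(\Sigma+\Sigma')^{\dagger/2}(\Sigma-\Sigma')(\Sigma+\Sigma')^{\dagger/2}\big\|_F^2 .$$

This quantity is unchanged by invertible linear maps of the data. Let $\mathcal S,\mathcal S'$ be the two ranges. The matrix inside the norm has eigenvalue $-1$ with multiplicity $\dim(\mathcal S+\mathcal S')-\dim\mathcal S$, and eigenvalue $+1$ with multiplicity $\dim(\mathcal S+\mathcal S')-\dim\mathcal S'$. Hence

$$\mathrm{sep}(\Sigma,\Sigma')\ \ge\ \dim(\mathcal S+\mathcal S')-\dim(\mathcal S\cap\mathcal S').\tag{2}$$

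We call the right-hand side the number of dimensions in which the subspaces *differ*.

### 3.2 General Results

**Theorem 1.** Let $\nu$ be $\psi$-regular with second moment $\Sigma$, and let $N=\lceil(n\psi/\alpha)^{Ct}\rceil$. Suppose that $X$ contains at least $\alpha N/2$ independent samples from $\nu$. The other points of $X$ are arbitrary and may depend on these samples.

Algorithm 1 uses $(n\psi/\alpha)^{O(t)}$ operations. With probability at least $1-\alpha/100$, some $M\in\mathcal L$ satisfies $\mathrm{range}(\Sigma)\subseteq\mathrm{range}(M)$ and

$$\big\|M^{\dagger/2}(\Sigma-M)M^{\dagger/2}\big\|_F\ \le\ F=(C_2\psi\ell)^{14}\alpha^{-14/t}.\tag{3}$$

In particular, $\mathrm{rank}(M)\le\mathrm{rank}(\Sigma)+F^2$.

**Theorem 2.** In the model of Section 2.1, suppose that all clusters are $\psi$-regular and that

$$\mathrm{sep}(\Sigma_i,\Sigma_j)\ \ge\ r\ \ge\ \big(C\psi\log(n\psi/\alpha)\big)^{C}\qquad\text{for all }i\ne j.$$

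Given $\alpha,\psi,r$, there is an algorithm that uses

$$(n\psi/\alpha)^{O(1+\log(1/\alpha)/\log r)}$$

samples and operations and returns a $0/1$ affinity matrix on its samples. With probability at least $0.9$, two inliers have affinity one if and only if they come from the same cluster.

### 3.3 Noiseless and Noisy Unions

By (R2), any $\dim\mathcal S_i$ samples from cluster $i$ span $\mathcal S_i$ almost surely. Together with (2), this gives the following.

**Corollary 1.** Suppose that there are no outliers and that the clusters are log-concave with weights at least $1/\mathrm{poly}(p)$. If any two subspaces differ in at least $r\ge\mathrm{polylog}(np)$ dimensions, then with probability at least $0.9$ all labels and all subspaces are recovered exactly in time $(np)^{O(1+\log p/\log r)}$.

For example, take $p=\mathrm{poly}(n)$ subspaces of dimension $n/2$. They are recovered in polynomial time even if each pair shares all but $n^{0.01}$ of its dimensions, however small the remaining angles are.

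For noisy data, consider Gaussian clusters with $\Sigma_i=P_i+\varsigma^2I$, where $P_i$ is an orthogonal projector. Then

$$\mathrm{sep}(\Sigma_i,\Sigma_j)\ge\frac{\|P_i-P_j\|_F^2}{(2+2\varsigma^2)^2}.$$

When $\varsigma\ge1$, the Hellinger affinity of two such clusters is $e^{-\Theta(\mathrm{sep})}$. Logarithmic separation is then needed for exact clustering even if all parameters are known. In this regime, Thm. 2 is within a polylogarithmic factor of the statistical limit.

### 3.4 Geometry of the Search

After whitening, a cluster that is not yet described by $M$ has one of two shapes.

A *short* cluster has bounded second moment in every direction. Every quadratic form is concentrated on it, so cutting the data into two overlapping parts leaves it intact in one of them. This is the Split step.

A *long* cluster has a direction of large second moment, and a split could destroy it. Most of the cluster, however, lies far out along that direction, where little other data can be. Keeping only those points greatly increases its share of the data. This is the Zoom step.

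The difficulty is to find the right quadratic form or direction without knowing the cluster's distribution. Lemma 1 below shows that reweighting a solution of (1) by a *single* point of the cluster reveals it. Using one point rather than $t$ keeps the exponent linear in $t$.

### 3.5 Connections to Previous Work

**Geometric methods.** Guarantees for sparse, greedy and alternating methods bound a coherence or an affinity between the subspaces and require well-spread points. Examples are Soltanolkotabi and Candès (2012), Dyer et al. (2013), Park et al. (2014), You et al. (2016) and Wang et al. (2022). These methods use far fewer samples than ours.

**Gaussian clusters.** Anderson et al. (2024) cluster centered Gaussians on arbitrary distinct subspaces in time $n^{O(1)}f(1/\alpha)$, with $f$ triply exponential. Faster algorithms exist for isotropic Gaussians on hyperplanes (Chen et al., 2020; Diakonikolas and Kane, 2020) and for mixtures of regressions with standard Gaussian covariates (Cao et al., 2027). These results allow $r=2$, but they rely on the Gaussian form of the data.

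**List decoding.** The closest result to Thm. 1 is that of Diakonikolas, Kane, Lee, Pensia and Pittas (2023). For Gaussian inliers, they obtain relative Frobenius error $\mathrm{poly}(1/\alpha)$ in polynomial time, with a list of size $O(1/\alpha)$. Raghavendra and Yau (2020) and Bakshi and Kothari (2021) also obtain error $\mathrm{poly}(1/\alpha)$ for subspace recovery. The finer guarantees of Bakshi and Kothari (2021) and Ivkov and Kothari (2022) need certifiable anti-concentration and time $n^{\mathrm{poly}(1/\alpha)}$. With a longer list, Thm. 1 reaches error $\alpha^{-\epsilon}\,\mathrm{polylog}(n/\alpha)$ in polynomial time and polylogarithmic error in quasi-polynomial time, for every log-concave distribution.

**Borrowed techniques.** A tradeoff between time $n^{t}$ and error $\alpha^{-1/t}$ is known for *means*, given a bound on the covariance (Hopkins and Li, 2018; Kothari, Steinhardt and Steurer, 2018; Diakonikolas, Kane and Stewart, 2018). Our algorithm uses several existing ideas:

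- Kothari et al. derive sum-of-squares moment bounds from the Poincaré inequality.
- Overlapping splits with a squared-size potential are the multifilter of Diakonikolas, Kane and Stewart (2018). The covariance algorithm cited above combines them with whitening.
- Trimming follows Dunagan and Vempala (2004).
- Reweighting a pseudo-expectation follows Barak, Kelner and Steurer (2015).
- Program (1) plays the role of the coverage objective of Karmalkar, Klivans and Kothari (2019).

The new ingredients are the rounding from one anchor and the Zoom step, which removes the need for a covariance bound.

## 4. A Matching Lower Bound

A *statistical query* (SQ) algorithm chooses functions $f:\mathbb R^n\to[-1,1]$ and receives their expectations up to a tolerance $\tau$. Let $\gamma_n$ denote the standard Gaussian distribution.

**Theorem 3.** Let $r\ge6$ be even, and let $s\ge1$, $p\ge64\binom{r+2s}{r}^3$ and $n\ge(r+4s)^8$. There is a random mixture $P$ of $p$ clusters with the following properties.

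- Each cluster is centered and $O(1)$-regular, with condition number $O(1)$ on its subspace.
- All weights lie in $[\frac2{3p},\frac4{3p}]$, and any two subspaces differ in exactly $r$ dimensions.
- For every measurable $f:\mathbb R^n\to[-1,1]$,

$$\mathbb E\,\big|\mathbb E_Pf-\mathbb E_{\gamma_n}f\big|\le6n^{-s/4}.\tag{4}$$

If $r\ge3s\log n$, the clusters can be taken log-concave.

Suppose an algorithm makes at most $n^{s/10}$ queries of tolerance $n^{-s/10}$, and answer each as if the data were $\gamma_n$. By Markov's inequality, all answers are valid for $P$ except with probability $6n^{-s/20}$. The algorithm therefore cannot even detect that the data lie on a union of proper subspaces.

Since $\binom{r+2s}{r}\le(r+1)^{2s}$, we may take

$$s=\Big\lfloor\frac{\log(p/64)}{6\log(r+1)}\Big\rfloor .$$

For $p\le\mathrm{poly}(n)$, this matches Cor. 1 up to a constant factor in the exponent whenever that exponent is unbounded. In this sense, $r=p^{\Omega(1)}$ is the threshold for polynomial time.

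Since also $\binom{r+2s}{r}\le(2s+1)^r$, small values of $r$ allow $s=p^{\Omega(1/r)}$. Quasi-polynomial SQ algorithms for regular clusters thus need $r=\Omega(\log p/\log\log p)$.

The proof uses the hidden-subspace method of Diakonikolas, Kane and Stewart (2017), extended to singular distributions by Diakonikolas, Kane, Ren and Sun (2023). Diakonikolas, Kane, Pittas and Zarifis (2023) prove the analogous bound for separated means. The arrangement we hide is a tight fusion frame of higher order, in the sense of Bachoc and Ehler (2013).

## 5. Discussion

### 5.1 Beyond Principal Angles

Principal angles control the behavior of greedy and convex feature selection. For noiseless data and plentiful samples, our results show that the worst-case complexity is instead governed by the dimensions of the intersections. Angles reappear in the presence of noise, through Definition 2.

### 5.2 Open Questions and Future Work

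The sample size in Thm. 2 is large, and the theorem says nothing about sparsely sampled subspaces. It would be valuable to find an affine-invariant method that needs only a few points per dimension.

For $r$ below the polylogarithmic threshold, we have a lower bound but no matching algorithm. The lower bound also applies only to SQ algorithms, and its clusters are not Gaussian. It leaves open whether Gaussian clusters at polylogarithmic separation can be clustered in polynomial time.

## 6. Proofs

### 6.1 Moment Inequalities

For polynomials in the entries of a matrix $B$, write $f\preceq g$ if $g-f$ is a sum of squares. In part (b) below, this is understood modulo $\|B\|_F^2=1$.

**Lemma 1.** Let $x$ be $\psi$-regular with second moment $\Sigma$. Let $0\le j<q$ and $\kappa=2\psi q^2$. The following hold with certificates of degree at most $2q$.

(a) For $g=|Bx|^2$, with $B$ of any shape,
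$$\mathbb Eg^{j+1}\preceq\kappa\,(\mathbb Eg)(\mathbb Eg^j).$$

(b) Let $\|\Sigma\|\le\Lambda$ and let $B$ be symmetric. Put $y=x^TBx-c(B)$ with $c$ linear, $m_j=\mathbb Ey^{2j}$ and $L=2\kappa\Lambda$. Then
$$m_{j+1}\preceq2\big((\mathbb Ey)^2+L^2\big)m_j+L^{2j+2}.$$

*Proof.* Property (R1) says that a certain quadratic form in the coefficients of $f$ is PSD. It therefore holds with $\preceq$ when these coefficients are polynomials in $B$. The same is true of Cauchy–Schwarz, because
$$\mathbb Eu^2\,\mathbb Ev^2-(\mathbb Euv)^2=\tfrac12\mathbb E(uv'-u'v)^2$$
for an independent copy $(u',v')$.

(a) Apply (R1) to each entry of $T=(Bx)^{\otimes(j+1)}$ and sum. Write $\Sigma=\sum_l v_lv_l^T$. The product rule gives
$$\sum_l|\partial_{v_l}T|^2\preceq(j+1)^2\sum_l|Bv_l|^2g^j=(j+1)^2(\mathbb Eg)\,g^j.$$
Entrywise Cauchy–Schwarz gives $|\mathbb ET|^2\preceq(\mathbb Eg)(\mathbb Eg^j)$. Since $|T|^2=g^{j+1}$ and $1+\psi(j+1)^2\le\kappa$, the claim follows.

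(b) We have $\nabla y^T\Sigma\nabla y\preceq4\Lambda g$ and $\mathbb Eg\preceq\Lambda$. So (R1) gives $m_1\preceq(\mathbb Ey)^2+L^2$.

Put $u=y^2$ and $w=4\kappa\Lambda g$, both sums of squares. Applying (R1) to $y^{j+1}$, and Cauchy–Schwarz to its mean, gives
$$m_{j+1}\preceq m_1m_j+\tfrac12\mathbb E[u^jw].$$
The identity
$$ju^{j+1}-(j+1)u^jw+w^{j+1}=(u-w)^2\sum_{i<j}(i+1)u^iw^{j-1-i}$$
shows that $u^jw\preceq u^{j+1}+w^{j+1}$. Hence $m_{j+1}\preceq2m_1m_j+\mathbb Ew^{j+1}$. By (a), $\mathbb Ew^{j+1}\preceq(4\kappa^2\Lambda^2)^{j+1}=L^{2j+2}$. ∎

Take $c(B)=\langle B,\Sigma\rangle$ in (b), so that $\mathbb Ey=0$. Induction gives $m_q\le(3L^2)^q$. By Markov's inequality, for every symmetric $B$ and every integer $q\ge1$,

$$\Pr\big(|x^TBx-\langle B,\Sigma\rangle|>16\psi q^2\Lambda\|B\|_F\big)\le4^{-q}.\tag{5}$$

### 6.2 Proof of Theorem 1

**Running time.** Each split lowers the sum of the squared sizes of the current sets by at least $\beta^2(\alpha N/4)^2$. A subtree consisting of splits therefore contains at most $K=16/(\alpha\beta)^2$ of them.

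The average of $(a^Tz)^2$ over $Y$ is one, so each zoom shrinks $Y$ by a factor of at least $h^2$. If a surviving node lies below $D$ zooms, then $h^{2D}\le4/\alpha$. In particular, $D\le t$.

A node has $\mathrm{poly}(n\psi/\alpha)\,h^{10t}$ zoom children, and $(h^{10t})^D\le(4/\alpha)^{5t}$. Hence the tree has $(n\psi/\alpha)^{O(t)}$ nodes. The work at each node obeys the same bound.

**The sample.** Let $G\subseteq X$ be the samples from $\nu$, and let $\eta=(n\psi/\alpha)^{-C_3t}$. The sets $\{f>0\}$ with $\deg f\le4t$ have VC dimension at most $(n+1)^{4t}$. With probability at least $1-\alpha/200$, therefore:

> **(U)** For every such set, the fraction of $G$ that it contains is within $\eta$ of its probability under $\nu$.

Assume (U) from now on. Call a set $Y$ *good* if it contains at least three quarters of $G$.

Let $Y$ be good and let $a^T\Sigma a>0$. By (R2) and (U),

$$\text{at least half of }G\text{ lies in }Y\text{ and has }|a^Tx|\ge\frac{\sqrt{a^T\Sigma a}}{8\psi}.\tag{6}$$

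Thus $(256\psi^2/\alpha)M-\Sigma$ is PSD, which implies $\mathrm{range}(\Sigma)\subseteq\mathrm{range}(M)$. It also follows that trimming a good set never deletes a point of $G$ with $x^T\Sigma^\dagger x\le100n$. By Markov's inequality and (U), such points make up at least 98% of $G$.

At a good node, after trimming, write
$$\bar\Sigma=M^{\dagger/2}\Sigma M^{\dagger/2},\qquad\Delta=\bar\Sigma-I,\qquad\lambda=\|\bar\Sigma\|\le R,$$
as operators on $\mathrm{range}(M)$. In a call to Directions, write $m_j(b)=\mathbb E_{x\sim\nu}\,y_x(b)^{2j}$.

**Lemma 2.** Suppose that a unit vector $b_*$ satisfies $|y_x(b_*)|\ge\theta$ on a set $A\subseteq G\cap Y$ with $|A|\ge|G|/2$. Then for every $0<\omega\le\theta^2/h$ there is $j<t$ with

$$\tilde{\mathbb E}m_j\le\omega^j\qquad\text{and}\qquad\tilde{\mathbb E}m_{j+1}\ge\omega^{j+1}.\tag{7}$$

*Proof.* Let $c(x)$ be the summands of (1). Mix $\tilde{\mathbb E}$ with evaluation at $b_*$, giving the latter weight $\alpha/32$. Every summand in $A$ becomes one, and every other summand drops by at most $\alpha/32$. Near-optimality gives
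$$\sum_{x\in A}(1-c(x))\le\frac{\alpha N}{32}+1\le\frac{|A|}4.$$

So $c(x)\ge1/2$ on half of $A$. That is, $\tilde{\mathbb E}y_x^{2t}\ge\alpha\theta^{2t}/64$ on a quarter of $G$. The left side is a nonnegative polynomial in $x$ of degree at most $4t$, so (U) gives
$$\tilde{\mathbb E}m_t\ge\frac{\alpha\theta^{2t}}{320}\ge\omega^t.$$
Let $j+1$ be the first positive index with $\tilde{\mathbb E}m_{j+1}\ge\omega^{j+1}$. ∎

To use (7), fix a quadratic form $s(b)=b^TSb$ and a number $\tau$, and define
$$H(x)=\tilde{\mathbb E}\big[(s-\tau)\,y_x^{2j}\big]=\langle Z,S\rangle-\tau\,\mathrm{tr}Z,\qquad Z=\tilde{\mathbb E}[y_x^{2j}bb^T].$$
If $H(x)>0$ at an anchor, then some returned eigenvector $b$ of $Z$ has $s(b)>\tau$. If $\mathbb E_\nu H>0$, Cauchy–Schwarz gives

$$\nu(H>0)\ge(\mathbb E_\nu H)^2/\mathbb E_\nu H^2.\tag{8}$$

**Lemma 3 (long clusters).** Suppose that $\lambda>h^9$ at a good node. With probability at least $1-e^{-2\ell}$, some zoom child loses at most a fraction $\psi/h+\eta$ of $G$.

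*Proof.* Choose the power of two with $\sqrt\lambda/(16\psi)<\theta\le\sqrt\lambda/(8\psi)$. By (6), Lemma 2 applies with $b_*$ a top eigenvector of $\bar\Sigma$ and $\omega=\lambda/h^3$.

Take $s(a)=a^T\bar\Sigma a$ and $\tau=\lambda/h^5$. Lemma 1(a) with $q=2t$ has $\kappa\le h^2/2$ and gives $m_{j+1}\preceq\kappa\,s\,m_j$. By (7),
$$\mathbb E_\nu H\ge\omega^{j+1}/\kappa-\tau\omega^j\ge\tau\omega^j.$$

Also $|H(x)|\le\lambda\,\tilde{\mathbb E}y_x^{2j}$ and $(\tilde{\mathbb E}y_x^{2j})^2\le\tilde{\mathbb E}y_x^{4j}$. Iterating Lemma 1(a) gives
$$\mathbb E_\nu H^2\le\lambda^2\,\tilde{\mathbb E}m_{2j}\le\lambda^2(h^2\lambda)^{2j}.$$
So (8) yields $\nu(H>0)\ge h^{-10-10j}\ge h^{-10t}$.

By (U), a random anchor has $H>0$ with probability at least $\alpha h^{-10t}/4$. Except with probability $e^{-2\ell}$, some returned $a$ therefore satisfies $a^T\bar\Sigma a>\tau>h^4$. Then (R2) gives $\nu(|a^Tz|<h)\le\psi/h$, and (U) completes the proof. ∎

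**Lemma 4 (short clusters).** Suppose that $\lambda\le h^9$ and $\|\Delta\|_F>F$ at a good node. Then Step 3 makes a split, and one child loses at most a fraction $4^{-\ell}+\eta$ of $G$.

*Proof.* Here $y_x(B)=z^TBz-\mathrm{tr}B$ has mean $\langle B,\Delta\rangle$ under $\nu$. By (5) with $q=\ell$ and by (U), every $B$ with $\|B\|_F=1$ satisfies

$$|y_x(B)-\langle B,\Delta\rangle|\le\sigma\quad\text{on all but a fraction }4^{-\ell}+\eta\text{ of }G.\tag{9}$$

The two half-lines of a split overlap in an interval of length $2\sigma$, so one of them contains the whole interval in (9). This proves the claim about the loss, whichever split is chosen. It remains to show that a split exists.

*Finding a direction.* By (9), Lemma 2 applies with $b_*=\Delta/\|\Delta\|_F$, $\theta=F/2$ and $\omega=h^{26}$. Take $s(B)=\langle B,\Delta\rangle^2$ and $\tau=\omega/8$. Lemma 1(b) with $q=t$ has $L\le\sigma$, so (7) gives
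$$\omega^{j+1}\le2\,\tilde{\mathbb E}[s\,m_j]+3\sigma^2\omega^j.$$
Hence $\tilde{\mathbb E}[s\,m_j]\ge\omega^{j+1}/4$ and $\mathbb E_\nu H\ge\omega^{j+1}/8\ge1$.

Moreover, $|H(x)|\le(\|\Delta\|_F^2+\tau)(|z|^2+\sqrt n)^{2j}$. Lemma 1(a) with $B=I$ then gives $\mathbb E_\nu H^2\le(n\psi/\alpha)^{O(t)}$. For $C_3$ large, (8) shows that $\nu(H>0)>\eta$, so $H>0$ at some anchor.

Some returned $B$ thus has $|\langle B,\Delta\rangle|>h^{13}/3$. By (9), for the appropriate sign, a fraction at least $\alpha/4$ of $Y$ has $y>h^{12}$.

*Finding a threshold.* On $Y$, the values $y$ have mean zero and absolute value at most $2R$. So a fraction at least $\beta$ of $Y$ has $y\le0$.

Consider the bins $(2\sigma i,2\sigma(i+1)]$ for $0\le i<3\ell$. All of them lie in $(0,h^{12}]$. Let $u_i$, $v_i$ and $w_i$ be the fractions of $Y$ to the left of, inside, and to the right of bin $i$. Then $u_i,w_i\ge\beta$.

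If $v_i>u_i$, crossing the bin doubles the left mass. If $v_i>w_i$, crossing it halves the right mass. Each of these can happen at most $\log_2(1/\beta)\le\ell$ times. Some bin therefore has $v_i\le\min(u_i,w_i)$. For that bin,
$$\frac{|Y_-|^2+|Y_+|^2}{|Y|^2}=(u_i+v_i)^2+(v_i+w_i)^2=1-2u_iw_i+v_i^2\le1-\beta^2.\qquad∎$$

**Conclusion.** Start at the root. If $\lambda>h^9$, follow the child given by Lemma 3. If $\lambda\le h^9$ and $\|\Delta\|_F>F$, follow the child given by Lemma 4. Otherwise stop.

The path has at most $t+1$ zooms and $(t+1)K$ splits. The total fraction of $G$ lost along it, including trimming, is at most
$$0.02+(t+1)(\psi/h+\eta)+(t+1)K(4^{-\ell}+\eta)<\tfrac14 .$$
By induction, every set on the path is good. None is discarded for being too small, since $\frac34|G|>\alpha N/4$.

The tree is finite, so the path stops at a node that satisfies (3). The probability that a zoom on the path fails is at most $(t+1)e^{-2\ell}\le\alpha/200$.

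Finally, $\Delta$ has eigenvalue $-1$ with multiplicity $\mathrm{rank}(M)-\mathrm{rank}(\Sigma)$, which gives the rank bound. ∎

### 6.3 Proof of Theorem 2

**Lemma 5.** For PSD matrices $A,B,D$,
$$\mathrm{sep}(A,D)\le4\,\mathrm{sep}(A,B)+4\,\mathrm{sep}(B,D).$$

*Proof.* On $\mathrm{range}(A+B)$, a change of basis gives $A=\mathrm{diag}(a_j)$ and $B=\mathrm{diag}(1-a_j)$. Put $u_j=|\log(a_j/(1-a_j))|\in[0,\infty]$. Then $\mathrm{sep}(A,B)=\sum_j\tanh^2(u_j/2)$.

Let $n_+$ count positive eigenvalues. The number of $u_j$ that exceed $u>0$ is
$$N_{AB}(u)=n_+(A-e^uB)+n_+(B-e^uA).$$
The function $n_+$ is subadditive, and $A-e^{2u}D=(A-e^uB)+e^u(B-e^uD)$. Hence
$$N_{AD}(2u)\le N_{AB}(u)+N_{BD}(u).$$
Integrate against $d(\tanh^2u)$ and use $\tanh u\le2\tanh(u/2)$. ∎

Take $t=\lceil80\log(1/\alpha)/\log r\rceil$. The hypothesis on $r$ ensures that $t\le\ell$ and $h^{40}\le r$. Put $\rho=r/1200$, so that $\rho\ge h^{39}$.

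Draw two samples of size $N$ and run Algorithm 1 on each. By a Chernoff bound and Thm. 1, with probability at least $0.95$ each list contains, for every $i$, a matrix $M_i$ that satisfies (3) for $\Sigma_i$. Note that $\mathrm{sep}(\Sigma_i,M_i)\le F^2\le\rho$.

**The tests.** Test each point $x$ against the list $\mathcal L$ built from the *other* sample. For each pair $M,M'\in\mathcal L$ with $\mathrm{sep}(M,M')\ge\rho$, put
$$T=(M+M')^{\dagger/2},\qquad Q=T(M-M')T.$$
The numbers $\langle Q,TMT\rangle$ and $\langle Q,TM'T\rangle$ differ by $\|Q\|_F^2=\mathrm{sep}(M,M')$. Eliminate $M$ if $x^TTQTx$ is below their midpoint, and eliminate $M'$ otherwise.

Let $M(x)$ be any matrix that is never eliminated. Give $x$ and $x'$ affinity one if both $M(x)$ and $M(x')$ exist and $\mathrm{sep}(M(x),M(x'))\le64\rho$.

**The correct matrix survives.** Let $x\sim\nu_i$, and consider a test that involves $M_i$. By (3),
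$$T\Sigma_iT=TM_iT+W^T\Delta W,$$
where $W=M_i^{1/2}T$ has norm at most one and $\|\Delta\|_F\le F$. In particular, $\|T\Sigma_iT\|\le1+F$.

Apply (5) to $Tx$ with $q=\lfloor h^2\rfloor$. Except with probability $4^{-q}$,
$$|x^TTQTx-\langle Q,TM_iT\rangle|\le\big(F+16\psi h^4(1+F)\big)\|Q\|_F<\tfrac12\|Q\|_F^2,$$
so $M_i$ passes the test.

Since $q\ge C_2^2\ell^2-1$ and $t\le\ell$, a union bound over all $(n\psi/\alpha)^{O(t)}$ points and tests fails with probability at most $0.01$ when $C_2$ is large.

**The affinities are exact.** On this event, $M(x)$ exists for every point of cluster $i$. Also $\mathrm{sep}(M(x),M_i)<\rho$, because otherwise one of the two would have been eliminated. Lemma 5 gives $\mathrm{sep}(M(x),\Sigma_i)\le8\rho$. A second application shows that two points of the same cluster have affinity one.

Conversely, suppose that points from clusters $i\ne j$ have affinity one. Then
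$$\mathrm{sep}(\Sigma_i,\Sigma_j)\le4\big(4(8\rho+64\rho)+8\rho\big)=1184\rho<r,$$
a contradiction. ∎

### 6.4 Proof of Theorem 3

**A mixture with Gaussian moments.** Let $m=r/2$. For an $m$-dimensional subspace $E\subset\mathbb R^r$, let $A_E$ be the law of $\xi\theta$. Here $\theta$ is uniform on the unit sphere of $E$, and $\xi$ is an independent $\chi_r$ variable. The average of $A_E$ over uniformly random $E$ is $\gamma_r$.

The functions $E\mapsto\mathbb E_{A_E}f$, for $\deg f\le2s$, form a rotation-invariant space of dimension $D\le\binom{r+2s}{r}$. Let $\varphi=(\varphi_1,\dots,\varphi_D)$ be an orthonormal basis of this space with $\varphi_1=1$. Invariance gives $|\varphi(E)|^2=D$ for all $E$.

Draw $E_1,\dots,E_p$ independently and put $\Gamma=p^{-1}\sum_i\varphi(E_i)\varphi(E_i)^T$. Then $\mathbb E\|\Gamma-I\|_F^2\le D^2/p$. We may therefore fix subspaces that have pairwise trivial intersections and satisfy $\|\Gamma-I\|\le1/(4\sqrt D)$.

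Set $w_i=p^{-1}\varphi(E_i)^T\Gamma^{-1}e_1$. Then $\sum_iw_i\varphi(E_i)=e_1$ and $|pw_i-1|\le1/3$. Thus $A=\sum_iw_iA_{E_i}$ is a probability distribution whose moments agree with those of $\gamma_r$ up to degree $2s$.

**Hiding the mixture.** Let $V$ be a uniformly random $n\times r$ matrix with orthonormal columns. Let $P_V$ be the law of $Va+(I-VV^T)g$, where $a\sim A$ and $g\sim\gamma_n$ are independent. Its clusters lie on the subspaces $VE_i\oplus\mathrm{range}(V)^\perp$, any two of which differ in $r$ dimensions. The nonzero eigenvalues of their second moments are $1$ and $2$.

The clusters are $O(1)$-regular. The Poincaré inequalities for $\xi$ and for the sphere give
$$\mathrm{Var}_{A_E}f\le\Big(1+\frac{r}{m-1}\Big)\mathbb E|\nabla f|^2,$$
with the gradient taken within $E$. This tensorizes with the Gaussian factor and gives (R1). For (R2), note that $\sqrt m\,\theta_1$ has bounded density and $\mathbb E[\sqrt m/\xi]=O(1)$. Hence all unit marginals within a cluster's subspace have bounded density.

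**Correlations.** Let $A_j$ be the order-$j$ tensor of normalized Hermite coefficients of $A$. It vanishes when $j$ is odd and when $1\le j\le2s$.

The sum of the squares of the orthonormal Hermite polynomials of degree $j$ is a radial function, and $A$ has the same radial law as $\gamma_r$. Jensen's inequality therefore gives
$$\|A_{2i}\|_F^2\le\binom{r+2i-1}{2i}\le\binom{r^2+i-1}{i}.$$

For the moment, replace $a$ by $\sqrt{1-\epsilon}\,a+\sqrt\epsilon\,g'$ with $g'\sim\gamma_r$. This multiplies $A_j$ by $(1-\epsilon)^{j/2}$, so that $u_V=dP_V/d\gamma_n-1$ belongs to $L^2(\gamma_n)$. Its Hermite tensors are $V^{\otimes j}A_j$, up to this factor. With $\zeta=\|V^TV'\|^2$,

$$|\langle u_V,u_{V'}\rangle|\le\sum_{i>s}\binom{r^2+i-1}{i}\zeta^i\le(r^2\zeta)^s(1-\zeta)^{-r^2}.\tag{10}$$

Fix $V$ and let $V'$ be uniform. We bound the two factors in (10).

First, $\zeta\le\|V^TV'\|_F^2$, which is a sum of $r$ variables with law $\mathrm{Beta}(\frac r2,\frac{n-r}2)$. Hence
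$$\mathbb E\,\zeta^{2s}\le\big(r(r+4s)/n\big)^{2s}.$$

Second, $1-\zeta\ge\det(I-V'^TVV^TV')$. This determinant is Wilks' statistic. It is distributed as a product of independent $\mathrm{Beta}(\frac{n-r-i+1}2,\frac r2)$ variables, $i=1,\dots,r$ (Muirhead, 1982, Ch. 10). For an integer $q<a$, a $\mathrm{Beta}(a,b)$ variable has moment of order $-q$ at most $(1+\frac b{a-q})^q$. Our assumption on $n$ then gives $\mathbb E(1-\zeta)^{-2r^2}\le2$.

Applying Cauchy–Schwarz to (10),
$$\mathbb E_{V'}|\langle u_V,u_{V'}\rangle|\le2\big(r^3(r+4s)/n\big)^s\le2n^{-s/2}.$$
By the Schur test, the operator with kernel $\langle u_V,u_{V'}\rangle$ has norm at most $2n^{-s/2}$. Therefore $\mathbb E_V\langle f,u_V\rangle^2\le2n^{-s/2}$ whenever $|f|\le1$, and

$$\mathbb E_V\big|\mathbb E_{P_V}f-\mathbb E_{\gamma_n}f\big|\le2n^{-s/4}.\tag{11}$$

Letting $\epsilon\to0$ proves (11) for the unsmoothed mixture and continuous $f$. It extends to measurable $f$ by approximation in $L^1(\gamma_n+\mathbb E_VP_V)$.

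**Log-concavity.** On $E$, the density of $A_E$ is proportional to $|a|^me^{-|a|^2/2}$. As a function of the radius, this is log-concave, and it is decreasing beyond $\sqrt m$. Replace it on the ball of radius $\sqrt m$ by its maximum value. The resulting density is log-concave on $E$.

Before renormalization, the added mass is at most
$$\frac{m^{m-1}e^{-m/2}}{2^{m-1}(m-1)!}\le2\Big(\frac{\sqrt e}2\Big)^m\le2e^{-r/12}.$$
The new radius has a log-concave law with mean $\Theta(\sqrt m)$ and variance $O(1)$. The regularity and conditioning bounds above therefore persist.

The modification changes $\mathbb E_{P_V}f$ by at most $4e^{-r/12}$. When $r\ge3s\log n$, this is at most $4n^{-s/4}$. Together with (11), it gives (4). ∎
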